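\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[all]{xy}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Minimum Principle for the Extension of \\ Nonholonomic Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chang and Perlmutter showed that a mechanical system whose linear constraints are given by an orthonormal frame extends to the whole cotangent bundle with the energy and the constraint momenta as first integrals. We derive their theorem from one observation: the extended Hamiltonian is the minimum of the energy along the directions of the constraint forces. No derivative of the extended Hamiltonian has to be calculated. The same observation shows that extension commutes with reduction by any free and proper action that preserves the metric, the potential and the frame. It also gives a common convergence proof for the feedback integrator systems of the Suslov problem, the Chaplygin sleigh and the roller racer.
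\end{abstract}

\tableofcontents

\section{Introduction}

A feedback integrator \cite{CJP} is obtained by adding to a vector field a term that makes a chosen level set of its first integrals attracting. A nonholonomic system lives only on its constraint set $\mathcal C\subset T^*Q$, so it must be extended before such a term can be added. This is the purpose of the main theorem of Chang and Perlmutter \cite[Section 2]{CP}.

Their theorem concerns a Hamiltonian $H$ of the form kinetic plus potential energy and constraints $J_i=\langle p,e_i\rangle=0$, where $e_1,\dots,e_K$ are orthonormal vector fields. They replace $H$ by $\tilde H=H-\frac12\sum J_i^2$ and recompute the multipliers. The resulting vector field agrees with the nonholonomic one on $\mathcal C$, and it conserves $\tilde H$, $H$ and every $J_i$ on all of $T^*Q$. For invariant data on a Lie group or a trivial principal bundle, the construction commutes with reduction.

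The argument in \cite{CP}, the only earlier one known to us, works with explicit formulas. It expands $\tilde H$, its fiber derivative and the new multipliers in the frame, and obtains conservation of $\tilde H$ from a cancellation that uses orthonormality. The two symmetric cases are then set up separately, each with the formula for its reduced bracket. Frames that are not orthonormal are left to the reader, and nontrivial principal bundles are postponed because of curvature.

That calculation is not long, but it can be dropped altogether. If $N_q$ is the space of constraint forces at $q$, then $\tilde H(q,p)$ is the least value of $H$ on $p+N_q$. Hence $\tilde H$ touches $H$ from below along $\mathcal C$, so the two functions have the same differential there and generate the same motion. Also $\tilde H$ is constant on $p+N_q$, so no constraint force can change it. Neither step needs an orthonormal frame or a formula for the bracket. One proof therefore serves for $T^*Q$ and for its quotients, and the reduction theorem holds on any principal bundle on which the metric, the potential and the frame are invariant. Orthonormality enters only in the conservation of the original Hamiltonian $H$. That statement is false for general frames, contrary to part of \cite[Remark 2.4]{CP}; see Remark \ref{rem:gram}.

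The ingredients are known. The orthogonal projection onto $\mathcal C$ goes back to Eden \cite{Ed}, as explained by de Le\'on, Lainz, L\'opez-Gord\'on and Marrero \cite{LLLM}, who compose functions with it to define a bracket on $\mathcal C$. The function $\tilde H$ is the degenerate Hamiltonian of sub-Riemannian geometry and vakonomic mechanics \cite{PT}, and its description as a minimum is an elementary instance of convex duality \cite[Section 16]{Ro}. The closest statement to our first step is Lemma 3.3 of Garc\'ia-Naranjo, Marrero, Mart\'in de Diego and Petit Vald\'es \cite{GMMP}, where $dH=d\tilde H$ on $\mathcal C$ is checked from local expressions. Treating reduced and unreduced systems together, on vector bundles with a skew bracket, is an idea we take from \cite{GLMM,LMM}. Our contribution is to obtain the extension theorem from the minimum.

Section 2 contains the proof, first without symmetry and then with it. It ends by using the same observation to find all critical points of the feedback Lyapunov function. Section 3 applies this to three systems whose convergence is proved by separate arguments in \cite{CP}. Statement and equation numbers from \cite{CP} refer to its arXiv version.

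\section{Extension by Minimization}

All objects below are smooth. Sections 2.1--2.3 prove the theorem of Chang and Perlmutter, and Section 2.4 draws a consequence for feedback integrators.

\subsection{Nonholonomic Systems on Vector Bundles}

Let the phase space be a vector bundle $M\to B$, with points written $(q,p)$. Suppose that it carries an inner product $(\cdot,\cdot)$ on the fibers and a bracket $\{f,F\}=\Lambda(df,dF)$, where $\Lambda$ is a skew-symmetric tensor field. Fix a potential $U$ on $B$ and pointwise independent sections $a_1,\dots,a_K$, called the frame. Put
\[
H=\tfrac12|p|^2+U(q),\qquad J_i=(p,a_i(q)),\qquad \mathcal C=\{J_1=\dots=J_K=0\}.
\]
Thus $\mathcal C_q$ is the orthogonal complement of $N_q=\operatorname{span}\{a_i(q)\}$. The model case is $M=T^*Q$ with the canonical bracket, the inner product dual to the mass tensor $m$, and $a_i=e_i^\flat=me_i$.

Let $Z_if=\frac{d}{ds}\big|_{s=0}f(q,p+sa_i(q))$, and let $\Gamma_{ij}=Z_iJ_j=(a_i,a_j)$ be the Gram matrix of the frame. To a function $F$ on $M$ we attach the vector field $X^F$ given by
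\begin{equation}\label{eq:field}
X^Ff=\{f,F\}+\sum_i\lambda_i^FZ_if,\qquad
\lambda_i^F=\sum_j\{F,J_j\}(\Gamma^{-1})_{ji}.
\end{equation}
As usual, the multipliers are the solution of the linear equations
\begin{equation}\label{eq:mult}
X^FJ_j=\{J_j,F\}+\sum_i\lambda_i^F\Gamma_{ij}=0,\qquad j=1,\dots,K.
\end{equation}
In the model case $X^F$ is the system
\[
\dot q=\frac{\partial F}{\partial p},\qquad
\dot p=-\frac{\partial F}{\partial q}+\sum_i\lambda_i^Fe_i^\flat .
\]

Let $\gamma:M\to\mathcal C$ be the fiberwise orthogonal projection, and let $\tilde H=H\circ\gamma$. Write $X,\lambda_i$ for \eqref{eq:field} with $F=H$, and $\tilde X,\tilde\lambda_i$ for \eqref{eq:field} with $F=\tilde H$. The \emph{nonholonomic system} is the restriction of $X$ to $\mathcal C$, and the \emph{extended system} is $\tilde X$. On $T^*Q$ these are the definitions (3)--(7) and (9)--(11) of \cite{CP}.

The point of $p+N_q$ nearest to the origin is its projection onto $\mathcal C_q$. This gives the minimum principle
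\begin{equation}\label{eq:min}
\tilde H(q,p)=\min_{n\in N_q}H(q,p+n).
\end{equation}

\begin{theorem}\label{thm:agree}
At every point of $\mathcal C$ we have $\tilde H=H$, $d\tilde H=dH$, $\tilde\lambda_i=\lambda_i$ and $\tilde X=X$.
\end{theorem}
\begin{proof}
The function $H-\tilde H$ vanishes on $\mathcal C$ and is nonnegative by \eqref{eq:min}. So it has a minimum at each point of $\mathcal C$, and its differential vanishes there. The values of $\lambda_i^F$ and $X^F$ at a point depend on $F$ only through $dF$ at that point.
\end{proof}

\begin{theorem}\label{thm:integrals}
The vector field $\tilde X$ conserves $\tilde H$ and $J_1,\dots,J_K$ on all of $M$. In particular, its flow preserves $\mathcal C$.
\end{theorem}
\begin{proof}
The $J_i$ are conserved by \eqref{eq:mult}. By \eqref{eq:min}, $\tilde H$ is constant on $p+N_q$, so $Z_i\tilde H=0$. Since also $\{\tilde H,\tilde H\}=0$, every term of $\tilde X\tilde H$ is zero.
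\end{proof}

\begin{corollary}\label{cor:energy}
If the frame is orthonormal, then $H=\tilde H+\frac12\sum_iJ_i^2$, and $\tilde X$ conserves $H$.
\end{corollary}
\begin{proof}
The identity is Pythagoras' theorem, and each term on its right side is conserved.
\end{proof}

For $M=T^*Q$ this proves Theorems 2.1 and 2.2 and Corollary 2.3 of \cite{CP}, together with the versions of the two theorems for general frames.

\begin{remark}\label{rem:gram}
For a general frame, Pythagoras' theorem reads
\begin{equation}\label{eq:pyth}
H=\tilde H+\tfrac12\sum_{i,j}(\Gamma^{-1})_{ij}J_iJ_j .
\end{equation}
If $\Gamma$ depends on $q$, then $H$ need not be conserved, although \cite[Remark 2.4]{CP} asserts the corollary in this generality. Take the Euclidean plane with $U=0$ and $e_1=\exp(x)\,\partial_y$. Then $\tilde H=\frac12p_x^2$, so $\dot x=p_x$ and $\dot p_x=0$, while $J_1=\exp(x)p_y$ is constant. The trajectory with $x(0)=0$ and $p_x(0)=p_y(0)=1$ has $H=\frac12(1+\exp(-2t))$.
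\end{remark}

\subsection{Nonholonomic Systems with Symmetry on Principal Bundles}

Let a Lie group $G$ act freely and properly on $Q$, preserving $m$, $U$ and each $e_i$. Then $T^*Q/G$ is a vector bundle over $Q/G$, and the projection $\pi:T^*Q\to T^*Q/G$ is a linear isomorphism on each fiber. The inner product, the potential and the frame descend to the quotient. Cotangent lifts preserve the canonical bracket, so it descends too, by the rule $\{f,F\}\circ\pi=\{f\circ\pi,F\circ\pi\}$.

The quotient is therefore another instance of Section 2.1, and the three results there apply to it as they stand. Denote its Hamiltonian, extended Hamiltonian and constraint set by $h$, $\tilde h$ and $\mathcal C_{\rm red}$.

\begin{theorem}\label{thm:reduction}
For a free and proper action that preserves $m$, $U$ and each $e_i$, the function $\tilde H$ and the vector fields $X$ and $\tilde X$ are $G$-invariant. Moreover $\mathcal C=\pi^{-1}(\mathcal C_{\rm red})$ and $\tilde H=\tilde h\circ\pi$, the multipliers are the pullbacks of the reduced multipliers, and $\pi$ carries $X$ to $X^h$ and $\tilde X$ to $X^{\tilde h}$. That is, the diagram
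\[
\xymatrixcolsep{5pc}
\xymatrix{
(H,X,\mathcal C)\ar[r]^{\textup{extend}}\ar[d]_{\pi} & (\tilde H,\tilde X,T^*Q)\ar[d]^{\pi}\\
(h,X^h,\mathcal C_{\rm red})\ar[r]^{\textup{extend}} & (\tilde h,X^{\tilde h},T^*Q/G)}
\]
commutes.
\end{theorem}
\begin{proof}
On each fiber, $\pi$ is a linear isometry that takes the frame to the reduced frame, and $H=h\circ\pi$. Hence the minima \eqref{eq:min} at $(q,p)$ and at $\pi(q,p)$ are taken over the same set of numbers, so $\tilde H=\tilde h\circ\pi$. For the same reason $\pi$ matches $J_i$, $\Gamma_{ij}$ and $Z_i$ with their reduced counterparts. It matches the brackets by definition. Thus \eqref{eq:field} gives, term by term,
\[
\lambda_i^{F\circ\pi}=\lambda_i^F\circ\pi,\qquad X^{F\circ\pi}(f\circ\pi)=(X^Ff)\circ\pi .
\]
Take $F=h$ and $F=\tilde h$. The same argument, with the action of an element of $G$ in place of $\pi$, proves invariance.
\end{proof}

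\begin{remark}
The frame is invariant in \cite[Sections 2.2 and 2.3]{CP} as well, and invariance of $\mathcal C$ alone would not suffice. Let $\mathbb R$ act on Euclidean $\mathbb R^3$ by translating $x$, and let $U=0$. Take $e_1=(0,\cos\theta,\sin\theta)$ and $e_2=(0,-\sin\theta,\cos\theta)$ with $\theta=x^2/2$. The set $\mathcal C=\{p_y=p_z=0\}$ is invariant. However, $\dot x=p_x$ and the conservation of $J_1$ and $J_2$ give $\dot p_y=-xp_xp_z$, which depends on $x$.
\end{remark}

\subsection{Nonholonomic Systems on Lie Groups and Trivial Bundles}

It remains to recognize the equations of \cite{CP} among ours. Let $Q=G\times S$. Left translation identifies $T^*Q$ with $G\times\mathfrak g^*\times T^*S$, with points $(g,\mu,x,p_x)$, and $\pi$ forgets $g$. For $\xi\in\mathfrak g$, the function $\mu_\xi=\langle\mu,\xi\rangle$ is the momentum of the left-invariant vector field $\xi^L$. The canonical commutation relations for momenta \cite[Chapter 12]{MR} give
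\[
\{\varphi,\mu_\xi\}=\xi^L\varphi,\qquad \{\mu_\xi,\mu_\eta\}=-\mu_{[\xi,\eta]}
\qquad(\varphi\in C^\infty(G)),
\]
and functions on $T^*G$ commute with functions on $T^*S$. By the chain rule, the vector field \eqref{eq:field} of a function $F(\mu,x,p_x)$ is
\begin{align*}
(\dot g,\dot x)&=\Big(g\cdot\frac{\delta F}{\delta\mu},\ \frac{\partial F}{\partial p_x}\Big),\\
(\dot\mu,\dot p_x)&=\Big(\operatorname{ad}^*_{\delta F/\delta\mu}\mu,\ -\frac{\partial F}{\partial x}\Big)+\sum_i\lambda_i^Fe_i^\flat .
\end{align*}
For an orthonormal frame, the choices $F=h$ and $F=\tilde h$ give the systems (21) and (24) of \cite{CP}. When $S$ is a point they give (14) and (17). Theorems 2.5, 2.6, 2.8 and 2.9 and Corollaries 2.7 and 2.10 of \cite{CP} are thus Theorems \ref{thm:agree} and \ref{thm:integrals} and Corollary \ref{cor:energy} in these variables. The two commutative diagrams of \cite{CP} are cases of Theorem \ref{thm:reduction}.

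\subsection{Convergence of Feedback Integrators}

Return to the setting of Section 2.1, and give the manifold $M$ any Riemannian metric. For an energy level $E$ and gains $k,k_1,\dots,k_K>0$, the feedback integrator system is the vector field
\begin{equation}\label{eq:feedback}
\tilde X-\nabla V,\qquad V=\frac12\sum_ik_iJ_i^2+\frac k2(\tilde H-E)^2 .
\end{equation}
Under the hypotheses of Theorem \ref{thm:reduction}, $V$ is the pullback of its reduced counterpart. So \eqref{eq:feedback} projects to the reduced feedback system whenever $\pi$ is a Riemannian submersion.

The main task in a convergence proof is to locate the critical points of $V$. This can be done for all systems at once.

\begin{lemma}\label{lem:critical}
The critical points of $V$ are exactly the zeros of $V$ and the points $(q,0)$ with $dU(q)=0$.
\end{lemma}
\begin{proof}
Since $Z_j\tilde H=0$, we have $Z_jV=\sum_i\Gamma_{ji}k_iJ_i$. As $\Gamma$ is invertible, every critical point lies in $\mathcal C$. On $\mathcal C$, Theorem \ref{thm:agree} gives $dV=k(H-E)\,dH$. The factor $H-E$ vanishes there exactly when $V=0$, and $dH$ vanishes exactly when $p=0$ and $dU(q)=0$.
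\end{proof}

The next lemma is \cite[Theorem 2.1]{CJP}, stated on a manifold. We include a proof for completeness.

\begin{lemma}\label{lem:descent}
Let $W\ge0$ be a first integral of a vector field $Y$ on a Riemannian manifold, and let $c>0$. Suppose that $W^{-1}([0,c])$ is compact and that $W$ has no critical value in $(0,c]$. Then each trajectory of $Y-\nabla W$ that starts in $W^{-1}([0,c])$ stays there for all $t\geq0$ and converges to the set $W^{-1}(0)$, which is invariant.
\end{lemma}
\begin{proof}
Along the trajectory $\dot W=-|\nabla W|^2$, so it stays in the compact set and exists for all $t\ge0$. For $\varepsilon>0$, the function $|\nabla W|^2$ has a positive lower bound on $W^{-1}([\varepsilon,c])$, so eventually $W<\varepsilon$. Thus $W\to0$, and by compactness the trajectory approaches $W^{-1}(0)$. That set is invariant under $Y$, and $\nabla W$ vanishes on it.
\end{proof}

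\begin{theorem}\label{thm:converge}
Suppose that $B$ is compact, $U=0$, $E>0$ and $0<c<kE^2/2$. Then each trajectory of \eqref{eq:feedback} that starts in $V^{-1}([0,c])$ stays there for all $t\ge0$ and converges to the invariant set $V^{-1}(0)$. This fails for $c=kE^2/2$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:integrals}, $V$ is a first integral of $\tilde X$. On $V^{-1}([0,c])$ the functions $\tilde H$ and $J_i$ are bounded. Since $B$ is compact, \eqref{eq:pyth} bounds $|p|$ there, so this closed set is compact. By Lemma \ref{lem:critical}, the critical points with $V>0$ form the zero section, on which $V=kE^2/2$. Lemma \ref{lem:descent} now applies. Finally, $d\tilde H$ and $dV$ vanish on the zero section, so its points are equilibria of \eqref{eq:feedback} outside $V^{-1}(0)$.
\end{proof}

\section{Applications}

The three systems below have no potential, and we fix $E>0$. We need no formula for their mass tensors or constraints.

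\subsection{The Suslov Problem}

\paragraph{Extension.} Here $M=\mathfrak{so}(3)^*=\mathbb R^3$, and the attitude obeys $\dot R=R\,\Omega$ with $\Omega=\delta\tilde h/\delta\mu\in\mathfrak{so}(3)$. Following \cite{CP}, let $R$ range over all $3\times3$ matrices of positive determinant. Call the resulting vector field in the variables $(R,\mu)$ by the name $Y$.

\paragraph{Feedback Integrator.} The feedback system is $Y-\nabla W$, with the Euclidean gradient of
\[
W(R,\mu)=V_0(R)+V(\mu),\qquad V_0(R)=\frac{k_0}4\|R^TR-I\|^2 .
\]
Here $k_0>0$ and $\|A\|^2=\operatorname{trace}(A^TA)$. The following is \cite[Theorem 3.4]{CP}.

\begin{corollary}
If $0<c<\min\{k_0/4,\,kE^2/2\}$, then each trajectory of $Y-\nabla W$ that starts in $W^{-1}([0,c])$ stays there and converges to the invariant set $W^{-1}(0)$.
\end{corollary}
\begin{proof}
Right multiplication by $\operatorname{SO}(3)$ preserves $V_0$, so $W$ is a first integral of $Y$. Where $V_0\le c$, the eigenvalues of $R^TR$ are within $\sqrt{4c/k_0}<1$ of $1$. Hence $V_0^{-1}([0,c])$ is a compact subset of $\{\det R>0\}$. Since $R$ is invertible, $\nabla V_0=k_0R(R^TR-I)$ vanishes only where $V_0=0$. The proof of Theorem \ref{thm:converge} shows that $V^{-1}([0,c])$ is compact and that $V$ has no critical value in $(0,c]$. As $V_0$ and $V$ are nonnegative and depend on separate variables, $W$ satisfies the hypotheses of Lemma \ref{lem:descent}.
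\end{proof}

\subsection{The Chaplygin Sleigh and the Roller Racer}

\paragraph{Extension.} Both systems have symmetry group $\operatorname{SE}(2)$. For the sleigh $M=\mathfrak{se}(2)^*$ and $B$ is a point. For the roller racer $M=\mathfrak{se}(2)^*\times T^*S^1$ and $B=S^1$.

\paragraph{Feedback Integrator.} In both cases the system of \cite{CP} consists of \eqref{eq:feedback} on $M$, with the flat metric, and the unmodified equation $\dot g=g\cdot\delta\tilde h/\delta\mu$.

\begin{corollary}
For either system and any $0<c<kE^2/2$, each trajectory that starts in $\operatorname{SE}(2)\times V^{-1}([0,c])$ stays there and converges to the invariant set $\operatorname{SE}(2)\times V^{-1}(0)$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:converge} applies on $M$. The equation for $g$ is a linear matrix equation, so its solution exists as long as the solution on $M$ does.
\end{proof}

This contains Theorems 3.8 and 3.9 of \cite{CP}. For the roller racer, the proof there computes the rank of a Jacobian matrix and yields an unspecified $c>0$. The range of $c$ above is explicit, and by Theorem \ref{thm:converge} it cannot be enlarged.

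\section{Conclusion}

The extension theorem of Chang and Perlmutter rests on two properties of a minimum: it touches the minimized function from below, and it is constant in the directions of minimization. Neither property involves the form of the bracket, so the theorem passes to the quotient by any free and proper action that preserves the metric, the potential and the frame. The same two properties determine the critical points of the Lyapunov function \eqref{eq:feedback}. Lyapunov functions that contain further momenta, such as those used in \cite{CP} for the knife edge and the Heisenberg system, are not covered by Lemma \ref{lem:critical}.

\end{document}
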